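# Coupling from the Past for Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foss and Tweedie showed that coupling from the past (CFTP) is available for a Markov chain, after passing to a skeleton, precisely when the chain is uniformly ergodic. We study the question in continuous time, where the recursion is a stochastic differential equation and all trajectories share one Brownian motion. We show that every smooth, non-explosive elliptic diffusion on a connected manifold without boundary, in any dimension, solves a pathwise unique equation whose flow maps each compact set to a finite set at every positive time. The coefficients can be locally Hölder of any given order below one, whereas with locally Lipschitz coefficients two trajectories never meet. On a compact manifold CFTP succeeds for this equation, in a time with exponential tails. In general, backward coupling from compact sets succeeds if and only if there is an invariant probability measure. Compactness cannot be replaced by uniform ergodicity: we give a uniformly ergodic planar diffusion for which no equation admits CFTP.

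*Keywords:* coupling from the past, backward coupling, coalescing flows, elliptic diffusions, pathwise uniqueness, uniform ergodicity

*AMS Subject classification:* 60J60, 60H10, 58J65

## 1 Introduction

One can sample exactly from the invariant measure of a Markov chain by running it from all states at once, with a common random input, from far enough in the past that the trajectories have merged. This is the CFTP algorithm of Propp and Wilson [17]. Foss and Tweedie [8] studied it through recursions $X_{n+1}=f(X_n,\xi_n)$. They distinguished backward coupling from one starting point from "vertical" backward coupling from all starting points, and they identified uniform ergodicity as the condition for the latter.

Their construction uses a skeleton $P^m$ of the chain, and the later extensions in [13, 5] also subsample. Applied to a diffusion, it requires the transition law over a long time step. It gives no rule for moving the trajectories together from one instant to the next.

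In continuous time such a rule is a stochastic differential equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{1}$$
The law of one solution depends on $\sigma$ only through $a=\sigma\sigma^{\top}$. The joint behaviour of solutions driven by the same $W$ depends on $\sigma$ itself. We ask whether, given $a$ and $b$, one can choose $\sigma$ so that all solutions merge in finite time.

The familiar couplings do not achieve this. Solutions of a smooth equation may approach one another [7], but they never meet. Independent copies of an elliptic diffusion do not meet in dimension two or more. Reflection couplings [16, 12] do produce meetings, but the reflection depends on the pair being coupled.

In one dimension there are the coalescing flows of Arratia [1] and Harris [10], and products of these cover diffusions with independent coordinates. Beyond this, the closest work is that of Le Jan and Raimond [14, 15], who constructed coalescing isotropic flows on Euclidean spaces and spheres. Their analysis relies on symmetry, and trajectories of these flows meet only in dimension at most three. We know of no earlier coalescing flow for a general elliptic diffusion.

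We have two aims. The first is to construct such a flow for every smooth, non-explosive elliptic diffusion on a connected manifold without boundary. For any $\gamma\in(1/2,1)$, Section 2 gives a locally $\gamma$-Hölder $\sigma$ driven by finitely many Brownian motions. Theorem 3.4 shows that (1) is then pathwise unique from every point, and Theorem 4.1 that every compact set collapses at once to a finite set. When the manifold is compact, Theorem 4.2 shows that CFTP succeeds in a time with exponential tails. As in [8], these are existence results, and we do not address numerical implementation.

The idea is to let a small part of the noise act along each of $d$ orthogonal directions, with a rough dependence on the coordinate in that same direction. Each coordinate of the difference of two solutions then resembles a one-dimensional martingale absorbed at zero. A manifold need not carry a continuous choice of such directions. We therefore allow singularities on a set of codimension at least two, and treat starting points in that set by a separate argument.

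The second aim is to see what survives without compactness. Theorem 5.1 shows that, for our equation, backward coupling from compact sets succeeds exactly when there is an invariant probability measure. No moment condition on a forward coupling time is needed, in contrast to Theorem 3.2 of [8]. Theorem 5.2 gives a uniformly ergodic diffusion for which vertical coupling fails for every choice of $\sigma$.

## 2 Stochastic Differential Equations as Recursions

Throughout, $M$ is a connected smooth manifold without boundary, of dimension $d\ge1$. We are given a second order elliptic operator $L$ on $M$, with smooth coefficients and $L1=0$, whose diffusion does not explode. Its transition laws $P_t(x,\cdot)$ have positive, jointly continuous densities for $t>0$.

Embed $M$ as a closed submanifold of $\mathbb R^N$ containing $0$. Let $\Pi(x)$ be the orthogonal projection on $T_xM$, and write
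$$B(x,\delta)=\{y\in M:|y-x|\le\delta\},\qquad K_i=B(0,i),\quad i\ge1.$$
In terms of the coordinate functions put $b^k=Lx^k$ and $a^{kl}=L(x^kx^l)-x^kLx^l-x^lLx^k$. The matrix $a(x)$ is non-negative definite with range $T_xM$.

A *representation* of $L$ is a Borel map $\sigma:M\to\mathbb R^{N\times m}$ with $\sigma\sigma^\top=a$. A *solution* of (1) is a continuous $M$-valued process satisfying (1), adapted to a right-continuous complete filtration for which $W$ is a Brownian motion. Every solution is an $L$-diffusion. By the martingale representation theorem, a solution from any given point exists on some probability space. When we speak of several solutions, they share the filtration and $W$.

**Example 1: Smooth equations** Suppose $\sigma$ is locally Lipschitz and $X_0\ne Y_0$. While the solutions $X,Y$ stay in a compact set, $\log|Y_t-X_t|$ has bounded drift and bounded variance rate. Hence they never meet.

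**Example 2: Coordinatewise rough noise** On $\mathbb R^d$ our construction can be taken to be
$$dX^j=b^j(X)\,dt+\big(\sigma_0(X)\,dW^0\big)^j+\eta(X)\,F(X^j)\cdot dW^j,\qquad j=1,\dots,d.$$
Here $W^0,\dots,W^d$ are independent vector Brownian motions, $\sigma_0$ and $\eta>0$ are smooth, and $F$ is a snowflake curve on a unit sphere. Since $|F|=1$, a single solution does not feel the roughness of $F$.

We now give the general construction. Fix $\gamma\in(1/2,1)$. The letters $c,C$ denote positive constants that may change from line to line and may depend on a compact set under consideration.

**The rough curve.** Assouad's theorem [2] states that if a metric is doubling, then its $\gamma$-th power admits a bi-Lipschitz embedding in some Euclidean space. Apply this to the circle $\mathbb R/2\mathbb Z$ and compose with inverse stereographic projection. We obtain $F:\mathbb R\to\mathbb R^{n_0}$ with
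$$|F|=1,\qquad c|s-t|^\gamma\le|F(s)-F(t)|\le C|s-t|^\gamma\quad\text{for }|s-t|\le1. \tag{2}$$

**The directions.** These are supplied by the following lemma.

**Lemma 2.1** *There are a smooth function $g\ge0$ on $M$, with zero set $Z$, and smooth fields $E_1,\dots,E_d$ of mutually orthogonal rank one projections on $M\setminus Z$, with sum $\Pi$, such that*

*(i) each $gE_j$ extends smoothly to $M$;*

*(ii) $g$ does not vanish to infinite order at any point;*

*(iii) from every starting point, the diffusion a.s. avoids $Z$ at all positive times.*

**Proof** For $d=1$ take $g=1$ and $E_1=\Pi$. For $d\ge2$ let $w_1,\dots,w_{d-1}$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $v_j(x)=\Pi(x)w_j$. We show that almost every choice of $w$ will do.

Let $g_j$ be the Gram determinant of $v_1,\dots,v_j$, and put $g=g_1\cdots g_{d-1}$. Off $Z$, let $\Pi_j$ be the orthogonal projection on the span of $v_1,\dots,v_j$. Set $\Pi_0=0$, $\Pi_d=\Pi$ and $E_j=\Pi_j-\Pi_{j-1}$. By Cramer's rule $g_j\Pi_j$ extends smoothly, which gives (i).

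The law of $g(x)$ does not depend on $x$, and each $g_j(x)$ is a product of independent chi-square variables. So $g(x)$ has a finite negative moment of some order. By Fubini's theorem the corresponding negative power of $g$ is a.s. locally integrable on $M$, which gives (ii).

The map $(x,w)\mapsto(v_1(x),\dots,v_{d-1}(x))$ is a submersion onto the bundle of $(d-1)$-tuples of tangent vectors. The tuples of rank $d-1-k$ form a submanifold of codimension $k(k+1)$. By parametric transversality, $Z$ is for almost every $w$ a finite union of submanifolds of codimension at least two.

Such submanifolds are not hit from outside [9, Chapter 11]. Indeed, in the metric defined by $L$, the distance to one of them is locally a Bessel process of dimension at least two with an added bounded drift. Since also $P_t(x,Z)=0$ for all $x$ and $t>0$, (iii) follows. $\square$

Let $\eta$ be $g$ multiplied by a smooth positive function, so small that $a-\eta^2\Pi$ is positive definite on each tangent space. Off $Z$ put
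$$\kappa=1+\sum_j\big(|\nabla E_j|+|\nabla^2E_j|^{1/2}\big).$$
Near $Z$ the function $\eta$ is small and $\kappa$ may be large. However, every small ball lies close to a ball of comparable size on which both are controlled.

**Lemma 2.2** *For compact $K$ there are constants $\ell,C,\delta_0$ and $\vartheta\in(0,1)$ with the following property. Let $x\in K$, $\delta\le\delta_0$ and $G=\sup_{B(x,2\delta)}\eta$. Then $G\ge\delta^\ell/C$, and there is $x'\in B(x,\delta)$ such that*
$$\eta\ge G/C\quad\text{and}\quad\kappa\le C/\delta\qquad\text{on }B(x',\vartheta\delta). \tag{3}$$

**Proof** By Lemma 2.1(ii) and compactness, there is $\ell\ge2$ such that the $\ell$-jet of $\eta$ is bounded away from zero on $K$. For smooth $f$ put $f^*(v)=f(\exp_x\delta v)$, where $v\in T_xM$ and $|v|\le3$. This differs from its Taylor polynomial of degree $\ell$ by $O(\delta^{\ell+1})$ in $C^2$ norm, uniformly in $x\in K$.

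Let $G_0$ be the supremum norm on $\{|v|\le1\}$ of the Taylor polynomial of $\eta^*$. All norms on polynomials of degree at most $\ell$ are equivalent. Hence $G_0\ge c\delta^\ell$, and for small $\delta$ we have $\|\eta^*\|_{C^2}\le CG_0$ and $\eta^*(v_0)\ge G_0/2$ for some $|v_0|\le1$. It follows that $G$ and $G_0$ are comparable, and that $\eta^*\ge G_0/4$ on $\{|v-v_0|\le2\vartheta\}$ for a constant $\vartheta$.

The entries of the smooth matrix $(\eta E_j)^*$ are bounded by $\eta^*$. Their Taylor polynomials are therefore $O(G_0)$, and so $\|(\eta E_j)^*\|_{C^2}\le CG_0$. Dividing by $\eta^*$, we see that $E_j^*$ is bounded in $C^2$ on $\{|v-v_0|\le2\vartheta\}$. Take $x'=\exp_x\delta v_0$ and undo the scaling. $\square$

**The equation.** Let $\Sigma=(a-\eta^2\Pi)^{1/2}$, which is smooth because it has constant rank. Put $u(x)=(1,x)/\sqrt{1+|x|^2}\in\mathbb R^{N+1}$, and define
$$\sigma_0=(u_0\Sigma,\dots,u_N\Sigma).$$
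Then $\sigma_0\sigma_0^\top=a-\eta^2\Pi$. For $x\ne y$ the vectors $u(x),u(y)$ are linearly independent, so
$$h\mapsto(\sigma_0(x)h,\ \sigma_0(y)h)\quad\text{maps onto }T_xM\times T_yM. \tag{4}$$

Let $\varepsilon\in(0,1/2)$ be a small number, to be fixed in Lemma 3.1. On the compact manifold of rank one orthogonal projections of $\mathbb R^N$, choose finitely many smooth functions $\chi_\alpha$ with $\sum_\alpha\chi_\alpha^2=1$. Take their supports so small that there are unit vectors $\omega_\alpha$ with the following property: the range of each $E$ in the support of $\chi_\alpha$ contains a unit vector $e_\alpha(E)$ within distance $\varepsilon$ of $\omega_\alpha$. Put
$$\phi_{j\alpha}=\eta\,\chi_\alpha(E_j)\,e_\alpha(E_j)\ \text{ off }Z,\qquad\phi_{j\alpha}=0\ \text{ on }Z.$$
By Lemma 2.1(i), $\eta|\nabla E_j|$ is locally bounded on $M$. Hence each $\phi_{j\alpha}$ is locally Lipschitz on all of $M$. Finally define the block matrix
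$$\sigma(x)=\Big(\sigma_0(x),\ \big(\phi_{j\alpha}(x)\,F(\omega_\alpha\cdot x)^\top\big)_{j,\alpha}\Big). \tag{5}$$
This is locally $\gamma$-Hölder. It is a representation of $L$, since
$$\sigma\sigma^\top=a-\eta^2\Pi+\eta^2\sum_jE_j=a.$$
Until Example 3, $\sigma$ means (5), and $W^0$ denotes the components of $W$ that multiply $\sigma_0$.

## 3 Forward Coupling

We first study two solutions $X,Y$. For $x,y\in M$ write $z=y-x$, $r=|z|$ and, if $x\notin Z$, $z_j=|E_j(x)z|$. On compact sets
$$\sigma(y)-\sigma(x)=R+O(r),\qquad|R|\le C\eta(x)r^\gamma, \tag{6}$$
where $R$ has first block zero and remaining blocks $\phi_{j\alpha}(x)\big(F(\omega_\alpha\cdot y)-F(\omega_\alpha\cdot x)\big)^\top$.

If $\chi_\alpha(E_j(x))\ne0$, then $|\omega_\alpha\cdot z|$ differs from $z_j$ by at most $\varepsilon r$. So for $x\notin Z$ and $r\le1$, (2) gives
$$RR^\top=\eta(x)^2\sum_j\lambda_jE_j(x),\qquad c\,(z_j-\varepsilon r)_+^{2\gamma}\le\lambda_j\le C\,(z_j+\varepsilon r)^{2\gamma}, \tag{7}$$
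with constants that depend only on $F$.

Put $p=3/2-\gamma$ and $\beta=\gamma-1/2$. What matters is that
$$0<p<1,\qquad\beta=p+2\gamma-2>0.$$
Our test function is
$$H(x,z)=\sum_{j=1}^d\big(z^\top E_j(x)z+\varepsilon^2|z|^2\big)^{p/2},\qquad x\notin Z,\ z\in\mathbb R^N.$$
It lies between two constant multiples of $r^p$. We write $\mathcal LH$ for the drift in Itô's formula for $H(X_t,Y_t-X_t)$.

**Lemma 3.1** *If $\varepsilon$ is small enough, depending only on $d,\gamma,F$, then for each compact $K$ there is $c>0$ such that*
$$\mathcal LH\le-c\,\eta(x)^2r^\beta$$
*whenever $x\in K\setminus Z$, $0<r\le c$ and $r^{1-\gamma}\le c\,\eta(x)/\kappa(x)$.*

**Proof** Let $\partial_i$ denote differentiation in $z$ along a unit vector in the range of $E_i(x)$. Put $q_j=z_j^2+\varepsilon^2r^2$ and $m_{ij}=1_{\{i=j\}}+\varepsilon^2$. Then
$$\partial_i^2q_j^{p/2}=p\,m_{ij}\,q_j^{p/2-2}\big[q_j-(2-p)m_{ij}z_i^2\big]. \tag{8}$$
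We bound the terms $\lambda_i\partial_i^2q_j^{p/2}$ using (7), with constants independent of $\varepsilon$.

If $i\ne j$, then (8) is at most $\varepsilon^2(\varepsilon r)^{p-2}$. So the term is at most $C\varepsilon^pr^\beta$.

If $i=j$, the bracket in (8) is at most $\varepsilon^2r^2-(1-p)z_j^2$. The term can therefore be positive only if $z_j\le C\varepsilon r$. In that case $\lambda_j\le C(\varepsilon r)^{2\gamma}$ and (8) is at most $2(\varepsilon r)^{p-2}$. So the term is at most $C\varepsilon^\beta r^\beta$.

For $x\in K$ and small $r$ we have $|\Pi(x)z|\ge r/2$, so $z_j\ge r/(2\sqrt d)$ for some $j$. For this $j$ and all small $\varepsilon$, the term with $i=j$ is at most $-cr^\beta$. We can thus fix $\varepsilon$ so that
$$\sum_i\lambda_i\,\partial_i^2H\le-cr^\beta. \tag{9}$$

From now on constants may depend on $\varepsilon$. The function $H$ is smooth in $(E_1,\dots,E_d,z)$ for $z\ne0$, and homogeneous of degree $p$ in $z$. Put $\xi=\eta(x)r^{\gamma-1}$. The contributions to $\mathcal LH$ are bounded as follows.

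- Second derivatives in $z$ give at most $r^p(-c\xi^2+C\xi+C)$, by (6), (7) and (9).
- First derivatives in $z$ give at most $Cr^p$, since $b$ is locally Lipschitz.
- Derivatives in $x$ alone give at most $C\kappa^2r^p$.
- Mixed derivatives give at most $C\kappa(\xi+1)r^p$, by (6).

The total is at most $-c\,\xi^2r^p=-c\,\eta^2r^\beta$ once $\xi$ exceeds a large enough multiple of $\kappa$. $\square$

We next show that solutions do not separate after meeting. The smoothing argument is modelled on the one-dimensional argument of Yamada and Watanabe [18].

**Lemma 3.2** *Almost surely, two solutions that agree at some positive time agree at all later times.*

**Proof** Let $\tau$ be their first meeting time at or after a given positive rational. By Lemma 2.1(iii), $X$ avoids $Z$ from time $\tau$ on. So it suffices to prove agreement from $\tau$ until $X$ leaves a given compact set $K\subset M\setminus Z$.

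Choose $r_0$ so that Lemma 3.1 gives $\mathcal LH\le0$ for $x\in K$ and $0<r\le r_0$. By (6), the variance rate of $H$ in this region is at most $Cr^{2p+2\gamma-2}=Cr^{p+\beta}$.

Let $\psi$ be smooth and convex, with $\psi=0$ on $[0,1]$ and $\psi'=1$ on $[2,\infty)$. Put $\psi_n(v)=\psi(nv)/n$. Then $\psi_n(H)$ is smooth across $z=0$, and its drift is at most
$$Cn\,r^{p+\beta}\,1_{\{H\le2/n\}}\le Cn^{-\beta/p}.$$
Start at $\tau$ and stop at the first exit from $\{x\in K,\ r<r_0\}$. After a further time $t$, the mean of $\psi_n(H)$ is at most $Ctn^{-\beta/p}$. Letting $n\to\infty$ shows that the stopped process $H$ vanishes identically. In particular $r$ does not reach $r_0$ before $X$ leaves $K$, and the claim follows. $\square$

The next estimate holds uniformly, including at points of $Z$. We use Girsanov's theorem in the following form. Suppose that under $\mathsf Q$ the motion $W^0$ acquires a predictable drift $h_t$ with $\int|h_t|^2dt\le J$, for a constant $J$. The density of $\mathsf Q$ then has second moment at most $e^J$, so for every event $\mathcal E$
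$$\mathsf P(\mathcal E)\ge e^{-J}\,\mathsf Q(\mathcal E)^2. \tag{10}$$

**Theorem 3.3** *For each compact $K$ there are $c,q,t_0>0$ such that, if $0<t\le t_0$, $x\in K$ and $|y-x|\le t^q$, then any solutions $X,Y$ from $x,y$ satisfy $\mathsf P(X_t=Y_t)\ge c$.*

**Proof** Put $\delta=\sqrt t$ and take $G,x'$ from Lemma 2.2. For a constant $\mu\in(0,1)$ define $s$ and $\rho$ by
$$s=\mu^2\delta^2,\qquad\rho^{2-2\gamma}=G^2s.$$
We shall choose large constants $A_1,A_2,A_3$, then $\mu$, and then $q$ and $t_0$. The constants $c,C$ below do not depend on $\mu$. Since $G\ge\delta^\ell/C$, we have $t^q\le\rho$ for large $q$ and small $t$. Write $r_v=|Y_v-X_v|$, so that $r_0\le\rho$.

*Step 1: moving the pair to $x'$.* Choose a vector $h$ with
$$\sigma_0(x)h=\Pi(x)(x'-x)/s,\qquad|h|\le C\delta/s.$$
Let $\mathsf Q$ give $W^0$ the drift $h$ on $[0,s]$. Let $\zeta$ be the first time that $|X-x|=2\delta$ or $r=A_1\rho$. By (6), before $\zeta$ the $\mathsf Q$-drift of $r^2$ is at most
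$$C(1+|h|)r^2+CG^2r^{2\gamma}\le C(r^2+\rho^2)/s.$$
Gronwall's inequality gives $\mathsf E_{\mathsf Q}\,r_{s\wedge\zeta}^2\le C\rho^2$. Fix $A_1>1$ so that $\mathsf Q(r_{s\wedge\zeta}=A_1\rho)\le1/4$.

The normal component of $x'-x$ is $O(\delta^2)$, and $\sigma_0$ is smooth. So for $v\le s\wedge\zeta$,
$$X_v=x+(v/s)(x'-x)+O(\delta^2)+\mathcal M_v,$$
where $\mathcal M$ is a $\mathsf Q$-martingale with quadratic variation at most $Cs$. By Doob's inequality, $|\mathcal M|$ stays below $\vartheta\delta/4$ with probability at least $1-C\mu^2$. For small $\mu$ and $\delta$, the event
$$\mathcal E=\{|X_s-x'|\le\vartheta\delta/2,\ r_s\le A_1\rho\}$$
therefore has $\mathsf Q(\mathcal E)\ge1/2$. Since $|h|^2s\le C/\mu^2$, (10) bounds $\mathsf P(\mathcal E)$ below independently of $t,x,y$.

*Step 2: meeting.* We work under $\mathsf P$, conditionally on the past at time $s$, on the event $\mathcal E$. Let $\zeta'$ be the first time from $s$ on that $r=0$, or $r=A_2\rho$, or $|X-x'|=\vartheta\delta$. Before $\zeta'$ we have $r^{1-\gamma}\le A_2^{1-\gamma}\mu G\delta$, while $\eta/\kappa\ge cG\delta$ by (3). So Lemma 3.1 applies if $\mu$ is small in terms of $A_2$.

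Put $\widetilde H=H^{(2-2\gamma)/p}$, which is comparable to $r^{2-2\gamma}$. The exponent is less than one, so before $\zeta'$ the drift of $\widetilde H$ is at most
$$-c\,r^{2-2\gamma-p}\,G^2r^\beta=-cG^2.$$
Apply optional stopping, first with the level $r=0$ replaced by $r=1/n$, and then use Fatou's lemma. This gives
$$\mathsf E\widetilde H_{\zeta'}+cG^2\,\mathsf E(\zeta'-s)\le CA_1^{2-2\gamma}G^2s.$$
We can thus fix $A_2$ and $A_3$, independently of $\mu$, so that each of the events $\{r_{\zeta'}=A_2\rho\}$ and $\{\zeta'-s>A_3s\}$ has probability at most $1/8$.

The probability that $X$ moves a distance $\vartheta\delta/2$ in time $A_3s$ is at most $CA_3\mu^2$. Choose $\mu$ so that this is at most $1/8$ and $(1+A_3)\mu^2\le1$. With conditional probability at least $5/8$, the solutions then meet during $[s,t]$. By Lemma 3.2 they agree at time $t$. $\square$

**Theorem 3.4** *For the representation (5), equation (1) is pathwise unique from every point of $M$.*

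**Proof** Let $X,Y$ start at the same point. By Lemma 3.2 the events $\{X_t\ne Y_t\}$ increase as $t\downarrow0$, up to null sets. Their union $\mathcal N$ therefore belongs to $\mathcal F_{0+}=\mathcal F_0$.

Suppose $\mathsf P(\mathcal N)>0$. Under $\mathsf P(\cdot\mid\mathcal N)$, the process $W$ is still a Brownian motion and $X,Y$ are still solutions. But $\mathsf P(X_t=Y_t\mid\mathcal N)\to0$ as $t\downarrow0$, contrary to Theorem 3.3. $\square$

It remains to bring distant points together.

**Theorem 3.5** *For each compact $K$ there is $c>0$ such that $\mathsf P(X_1=Y_1)\ge c$ for solutions from any two points of $K$. If there is an invariant probability measure, then any two solutions meet almost surely.*

**Proof** Let $O\supset K$ be open, connected and relatively compact. By Theorem 3.3 there is $r_0>0$ such that points of $\overline O$ within distance $r_0$ meet by time $1/2$ with probability bounded below. It suffices to reach such a position by time $1/2$ with probability bounded below. By compactness, we need only do so from a neighbourhood of each $(x_0,y_0)\in K\times K$.

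Let $v$ be a smooth vector field, compactly supported in $O$, whose flow carries $x_0$ to $y_0$ in unit time. By (4) there is a bounded continuous $h$ on $\{(x,y)\in\overline O\times\overline O:|x-y|\ge r_0\}$ with
$$\sigma_0(x)h(x,y)=v(x),\qquad\sigma_0(y)h(x,y)=0.$$
Give $W^0$ the drift $\Lambda h(X,Y)$ until time $1/\Lambda$, stopping earlier if the pair comes within distance $r_0$ or leaves $O\times O$.

On the time scale $\Lambda t$, the stopped pair follows the vector field $(v,0)$ with an error that tends to zero in probability as $\Lambda\to\infty$, by Gronwall's inequality. So for some $\Lambda\ge2$ and all starting points near $(x_0,y_0)$, the pair comes within distance $r_0$ inside $O$ with probability at least $1/2$. The first claim now follows from (10).

If $\pi$ is an invariant probability measure, then $P_t(x,\cdot)\to\pi$ for every $x$ by Doob's theorem, since the transition laws are mutually equivalent. So the pair lies in $K\times K$ at infinitely many integer times with probability at least $1-2\pi(M\setminus K)$. On that event it meets, by the conditional Borel–Cantelli lemma. Now let $K$ increase to $M$. $\square$

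## 4 Vertical Backward Coupling and CFTP

We now let $W$ be indexed by $\mathbb R$, and write $\theta^sW=W_{s+\cdot}-W_s$ for the shifted motion. Weak existence and pathwise uniqueness from every point imply that there is a Borel map $\Phi$ such that every solution equals $\Phi(X_0,W)$ almost surely [18, 11]. To apply this theorem in $\mathbb R^N$, extend $b$ and $\sigma$ by zero off the closed set $M$.

Define the *flow* by $\varphi_{s,t}(x)=\Phi(x,\theta^sW)_{t-s}$. Up to a null set, $\varphi_{s,t}(x)$ depends only on the increments of $W$ on $[s,t]$. For each $x$ and $s\le t\le t'$,
$$\varphi_{s,t'}(x)=\varphi_{t,t'}(\varphi_{s,t}(x))\quad\text{a.s.} \tag{11}$$
These properties persist if, for each $x$, we change $\Phi(x,\cdot)$ on a null set in a jointly measurable way. We call the result a *version* of the flow.

To pass from pairs to all starting points we use a pairing argument. It has been used for particles that move independently until they meet by Evans, Morris and Sen [6]; see also [4].

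**Theorem 4.1** *The flow of (5) has a version for which, almost surely, $\varphi_{0,t}(K)$ is finite for every $t>0$ and every compact $K$. Moreover there are constants $C_i,q_i$ such that, for $0<t\le1$ and Borel $f\ge0$,*
$$\mathsf E\sum_{y\in\varphi_{0,t}(K_i)}f(y)\le C_i\,t^{-q_i}\sup\{P_sf(x):x\in K_{i+2},\ t/2\le s\le t\}. \tag{12}$$

**Proof** We first prove (12) with $K_i$ on the left replaced by a finite set $I\subset K_i$, with constants independent of $I$.

Let $\mathcal A(s)$ be the set of positions at time $s$ of those paths from $I$ that have stayed in $K_{i+1}$. Put $n(s)=\mathsf E|\mathcal A(s)|$, which is non-increasing. Take $c,q,t_0$ from Theorem 3.3 for $K_{i+1}$.

For $v\le t_0$, partition $K_{i+1}$ into at most $Cv^{-qd}$ cells of diameter at most $v^q$. Pair the points of $\mathcal A(s)$ within cells, leaving at most one point over in each cell. Each pair merges by time $s+v$ with conditional probability at least $c$. Hence
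$$n(s+v)\le(1-c/2)\,n(s)+Cv^{-qd}.$$
Choose $\lambda<1$ with $(1-c/2)\lambda^{-qd}<1$, and apply this inequality on the intervals $[\lambda^{k+1}t,\lambda^kt]$. Since $n\le|I|<\infty$, iteration gives
$$n(t)\le C\sum_{k\ge0}(1-c/2)^k(\lambda^kt)^{-qd}\le Ct^{-qd}. \tag{13}$$
This holds for $t\le t_0$, and then for $t\le1$ by monotonicity.

Next consider the paths that leave $K_{i+1}$ by time $t/2$. For $k\ge1$ put $t_k=2^{-k}t$ and $\rho_k=2^{-k/4}/10$, so that $\sum\rho_k<1$. For each such path there is a $k$ such that it belongs to $\mathcal A(t_{k+1})$ at time $t_{k+1}$ and then moves a distance $\rho_k$ by time $t_k$.

By the exponential martingale inequality, such a move from a point of $K_{i+1}$ has probability at most $C\exp(-c2^{k/2})$. When the move is completed the path is in $K_{i+2}$, and the time remaining until $t$ is at least $t/2$. By the strong Markov property, $\mathsf E\sum_{y\in\varphi_{0,t}(I)}f(y)$ is at most the supremum in (12) multiplied by
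$$n(t_1)+C\sum_{k\ge1}n(t_{k+1})\exp(-c2^{k/2})\le Ct^{-qd}.$$
By monotone convergence the same bound holds for countable $I$.

Taking $f=1$, we see that the supremum of $\mathsf E|\varphi_{0,t}(I)|$ over countable $I\subset K_i$ is finite. It is attained by the union of a maximizing sequence. So there is a countable set $D\ni0$ such that $D\cap K_i$ attains it for every $i$ and every rational $t\in(0,1]$.

Adding a point $x\in K_i$ to $D\cap K_i$ cannot increase these expectations. Together with Lemma 3.2, this shows that for each $x$ the following holds almost surely: for every $i$ with $x\in K_i$ and every rational $t>0$, the path from $x$ agrees on $[t,\infty)$ with a path from $D\cap K_i$.

On the Borel set of pairs $(x,w)$ where this fails, replace $\Phi(x,w)$ at positive times by $\Phi(0,w)$. For the resulting version,
$$\varphi_{0,t}(K_i)=\varphi_{0,t}(D\cap K_i)\qquad\text{for all }i\text{ and }t>0, \tag{14}$$
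and both assertions follow. $\square$

We use this version from now on. By (14), the identity (11) holds almost surely with the set $K_i$ in place of $x$. Following [8], define the *vertical backward coupling time*
$$T=\inf\{t\in\mathbb Q,\ t>0:\ \varphi_{-t,0}\text{ is constant on }M\}.$$
Whether $\varphi_{-t,0}$ is constant is determined by the increments of $W$ on $[-t,0]$, so no knowledge of the more remote past is needed.

**Theorem 4.2** *Let $L$ be a smooth elliptic diffusion generator on a compact connected manifold without boundary, and let $\gamma\in(1/2,1)$. Then $L$ has a $\gamma$-Hölder representation with pathwise unique solutions for which*
$$\mathsf P(T>t)\le Ce^{-ct}.$$
*There is a random point $\overline X_0$, distributed according to the invariant measure, such that for every $t>0$, almost surely on $\{T<t\}$,*
$$\varphi_{-t,0}(x)=\overline X_0\qquad\text{for all }x\in M.$$

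**Proof** Take the representation (5), and note that $M=K_i$ for large $i$. By Theorem 3.5 and the Markov property, two solutions are still distinct at time $n$ with probability at most $(1-c)^n$. Compare each point of the finite set $\varphi_{0,1}(M)$ with $\varphi_{0,1}(0)$. Since the noise after time $1$ is independent of this set,
$$\mathsf P(\varphi_{0,n+1}\text{ is not constant})\le(1-c)^n\,\mathsf E|\varphi_{0,1}(M)|.$$
The expectation is finite by Theorem 4.1. The shift preserves the law of $W$, so the same bound holds for $\varphi_{-n-1,0}$, and this gives the tail estimate.

For $t>s>0$ we have $\varphi_{-t,0}(M)\subset\varphi_{-s,0}(M)$ almost surely. So once these maps are constant they keep the same value $\overline X_0$. The total variation distance between $P_t(x,\cdot)$ and the law of $\overline X_0$ is at most $\mathsf P(T\ge t)$, for every $x$. Hence that law is the unique invariant measure. $\square$

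By Example 1, the exponent $\gamma$ cannot be raised to one. On the other hand, a very small rough part is enough. If $\widetilde\sigma$ is any smooth representation and $0<\epsilon_0<1$, then all the proofs above apply to $(\sqrt{1-\epsilon_0^2}\,\widetilde\sigma,\ \epsilon_0\sigma)$, because its smooth part still satisfies (4). On a compact manifold, therefore, every smooth elliptic equation, padded with zero columns, is a $C^\gamma$ limit of equations that have the same generator and admit CFTP.

## 5 Backward Coupling without Compactness

For a compact set $K$, define the *backward coupling time*
$$\nu_K=\min\{m\ge1:\ \varphi_{-n,0}(x)\text{ takes one value over all integers }n\ge m\text{ and all }x\in K\}.$$
When $K$ is a single point this is the notion studied in [8]. We call the coupling *successful* if $\nu_K<\infty$ almost surely. The last exit count in the next proof follows an idea used for countable chains by Baccelli, Haji-Mirsadeghi and Murphy [3].

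**Theorem 5.1** *For the flow of (5), backward coupling is successful for every non-empty compact $K$ if and only if the diffusion has an invariant probability measure $\pi$. In that case the limiting value does not depend on $K$ and has law $\pi$.*

**Proof** If the coupling from one point $x$ is successful, then $P_n(x,\cdot)$ converges in total variation to a probability measure $\pi'$ invariant for $P_1$. The measure $\int_0^1\pi'P_s\,ds$ is then invariant for the diffusion.

Conversely, suppose $\pi$ exists. It suffices to treat $K=K_i$, for which $\pi(K)>0$. Let $\tau=\min\{n\ge0:X_n\in K\}$ and $f(y)=\mathsf E_y\tau$. Kac's formula gives $\int_KP_1f\,d\pi\le1$. Off $K$ we have $f=1+P_1f$, so $P_1f\le f+1_KP_1f$ everywhere. By invariance,
$$\int_KP_2f\,d\pi\le2\int_KP_1f\,d\pi\le2.$$
Thus $P_2f(x_0)<\infty$ for some $x_0\in K$. The parabolic Harnack inequality, applied to bounded truncations of $f$, gives $P_sf(x)\le CP_2f(x_0)$ for $x\in K_{i+2}$ and $1/2\le s\le1$. By (12),
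$$\mathsf E\sum_{y\in\varphi_{0,1}(K)}\big(1+f(y)\big)<\infty. \tag{15}$$

Put $S_m=\bigcup_{n>m}\varphi_{-n,-m}(K)$. Given a point of $S_0$, follow a path leading to it, and let $-l$ be the last negative integer time at which this path is in $K$. Its position $y$ at time $-l+1$ belongs to $\varphi_{-l,-l+1}(K)$, and the path from $y$ has $\tau\ge l-1$. By independence and shift invariance,
$$\mathsf E|S_0|\le\sum_{l\ge1}\mathsf E\sum_{y\in\varphi_{0,1}(K)}\mathsf P_y(\tau\ge l-1).$$
The right side equals the expression in (15), so $S_0$ is almost surely finite.

The set $S_0$ is independent of the noise after time $0$. By Theorem 3.5,
$$\mathsf P(\nu_K\le m+1)=\mathsf P\big(|\varphi_{-m,0}(S_m)|=1\big)=\mathsf P\big(|\varphi_{0,m}(S_0)|=1\big)\to1.$$
The limiting value is that of $\varphi_{-n,0}(0)$, so it does not depend on $i$. Its law is $\lim_nP_n(0,\cdot)=\pi$. $\square$

A finite vertical time forces uniform ergodicity, by the coupling inequality as in [8]. Our last example shows that the converse fails in continuous time. The diffusion has infinitely many traps. Each is left in bounded mean time, but they operate on such different time scales that no common noise can empty them all.

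**Example 3** Let $M=(0,\infty)\times\mathbb R$, which is diffeomorphic to the plane, with coordinates $(u,v)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. Let $b_1\le1$ be smooth, equal to $1$ on $(0,4]$ and to $-u^2$ on $[5,\infty)$. Put
$$L=\tfrac12u^2\big(1+(1-\chi(u))v^2\big)\partial_u^2+b_1(u)\,\partial_u+\tfrac12\partial_v^2-\chi(u)v^3\,\partial_v. \tag{16}$$
The function $f=v^2+u-\log u$ has compact sublevel sets and satisfies $Lf\le Cf$. So the diffusion $(U,V)$ does not explode.

**Theorem 5.2** *The elliptic diffusion (16) is uniformly ergodic. Nevertheless, for every representation, every family of solutions $(U^k,V^k)$ from the points $(1/2,k)$, $k\ge1$, and every $t>0$, we have $\sup_kV^k_t=\infty$ almost surely. In particular, no representation admits CFTP.*

**Proof** While $U<3$, the process $U_t-t$ is a local martingale. For $u\ge5$ we have $L(-1/u)\le-1$. So from every point, $U$ reaches $[3,5]$ in mean time at most $3$.

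On $\{u\ge2\}$ the two coordinates evolve independently. From $[3,5]$, the first stays in $[2,6]$ for a unit time with probability bounded below. Meanwhile the second follows $dV=-V^3dt+dB$, whose second moment at time $1$ is bounded uniformly in the starting point.

Thus a fixed compact set is reached by time $7$ with probability bounded below. Since the transition densities are positive and continuous, the laws $P_8(x,\cdot)$ have a common non-zero minorant. This proves uniform ergodicity.

Now fix a representation, the solutions and $t$. Let $\tau_k$ be the first time that $U^k=1$. Until then $V^k-k$ is a Brownian motion, and
$$dU^k_s=ds+\zeta^k_s\cdot dW_s,\qquad|\zeta^k_s|^2=(U^k_s)^2\big(1+(V^k_s)^2\big).$$
Set $\zeta^k=0$ after $\tau_k$. Itô's formula for $U^2$ and for $U^{3/2}$ gives
$$\mathsf E\int_0^t|\zeta^k_s|^2ds\le1,\qquad\mathsf E\int_0^t|\zeta^k_s|^{3/2}\,|V^k_s|^{1/2}ds\le8/3.$$
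As $k\to\infty$, the infimum of $V^k$ on $[0,t\wedge\tau_k]$ tends to infinity in probability. The second bound therefore shows that $\zeta^k\to0$ in measure on $[0,t]\times\Omega$. By the first bound, $\zeta^k\to0$ in $L^1$ and weakly in $L^2$.

Integration by parts gives
$$e^t\big(1-U^k_{t\wedge\tau_k}\big)=\tfrac12-\int_0^{t\wedge\tau_k}e^sU^k_s\,ds-\int_0^te^s\zeta^k_s\cdot dW_s.$$
The first integral tends to zero in $L^1$, because $U^k\le|\zeta^k|$ before $\tau_k$. The second tends to zero weakly in $L^2$, because stochastic integration against the common $W$ is a bounded linear map. The left side is at most $e^t1_{\{\tau_k>t\}}$. So for every event $\mathcal E$,
$$\liminf_{k\to\infty}\mathsf P(\mathcal E,\ \tau_k>t)\ge\tfrac12e^{-t}\,\mathsf P(\mathcal E).$$
Take $\mathcal E=\{\sup_kV^k_t\le n\}$. Then $\mathsf P(\mathcal E,\ \tau_k>t)\le\mathsf P(V^k_{t\wedge\tau_k}\le n)\to0$. Hence $\mathsf P(\mathcal E)=0$ for every $n$. $\square$
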